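\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Tight Memory Bounds for Lyapunov Analysis of Alternating Gradient
Descent--Ascent on the Bilinear-Coupled Saddle-Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computer-aided proofs of linear convergence search for a Lyapunov function of the last $N+1$ iterations. We determine the cost of this restriction for constant-step alternating gradient descent--ascent on smooth strongly-convex--strongly-concave problems with bilinear coupling. Let $\kappa$ be the larger block condition number and $\kappa_{xy}$ the coupling condition number. For every fixed $N$, in block dimensions at least $2N+5$, the best certifiable rate $\rho$ satisfies
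$(1-\rho)^{-1}=\Theta_N(\kappa+\kappa_{xy}\kappa^{1/(2N+4)})$.
The lower bound holds for arbitrary functions of the stored data, and quadratic functions attain it. When all condition numbers equal $\kappa$, memory of order $\log\kappa$ is necessary and sufficient for a dimension-free certificate of the true order $\kappa$. In that case bounded memory loses a power of $\kappa$ even if the Lyapunov function, though not the step sizes, may depend on the coupling matrix.
\end{abstract}

\section{Introduction}

We study the composite saddle-point problem
\begin{equation}\label{eq:spp}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ p(x)+y^\top Ax-q(y),
\end{equation}
where $p$ and $q$ are smooth and strongly convex. One of the simplest methods for it is alternating gradient descent--ascent (Alt-GDA) with constant step sizes $\alpha,\beta>0$:
\begin{equation}\label{eq:alt}
x_{k+1}=x_k-\alpha\bigl(\nabla p(x_k)+A^\top y_k\bigr),\qquad
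y_{k+1}=y_k-\beta\bigl(\nabla q(y_k)-Ax_{k+1}\bigr).
\end{equation}

Performance estimation \cite{DT} and integral quadratic constraints (IQC) \cite{LRP} reduce the analysis of such methods to semidefinite programming. In particular, one can search for a quadratic Lyapunov function of a few consecutive iterations \cite{TVL,VL}. Krivchenko, Gasnikov and Kovalev \cite{KGK} gave exact interpolation conditions for \eqref{eq:spp} and built such a search on them. Exact interpolation loses nothing in the description of the function class. It does not say how much is lost by storing only $N+1$ iterations.

For Alt-GDA, the available estimates differ widely. Suppose for the moment that all condition numbers equal $\kappa$. Zhang et al.\ \cite{ZWLG} proved a local complexity of order $\kappa$. For \eqref{eq:spp} they reported the same order globally, from numerical IQC bounds computed after a reduction to scalar coupling. For general coupling, Lee, Cho and Yun \cite{LCY} proved the global bound $\kappa^{3/2}$ with a Lyapunov function of one iteration. Numerical searches gave the exponents $1.385$ \cite{LCY} and $1.26$ \cite{KGK2}. None of these works determines what a given memory can certify.

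In this paper, we answer that question for \eqref{eq:spp} and \eqref{eq:alt}. With fixed memory $N$ and block dimensions at least $2N+5$, the best certifiable complexity has order
\[
\kappa^{1+\frac1{2N+4}},\qquad\text{that is,}\quad
\kappa^{5/4},\ \kappa^{7/6},\ \kappa^{9/8},\ \dots\quad\text{for }N=0,1,2,\dots
\]
Theorems~\ref{th:lower} and~\ref{th:upper} give the corresponding formula for all five class parameters. The lower bound applies to every function of the state used in \cite{KGK}, and the upper bound is attained in the quadratic family of that paper. The loss is due to the certificate alone: memory of order $\log\kappa$ certifies the order $\kappa$, and no smaller order of memory does so in all dimensions (Corollary~\ref{cor}). For step sizes fixed over the class, a polynomial loss persists even if the Lyapunov function is designed separately for each $A$ (Theorem~\ref{th:knownA}).

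Cycles and rotating trajectories have been used to disprove convergence \cite{GDT,KS}. Our examples rotate only for the length of the stored window, so they exist even when the method converges. Our upper bounds use finite multipliers of Zames--Falb type \cite{ZF}, a continuation argument in the manner of \cite{MR}, and time-shifted versions of the energy that Alt-GDA conserves on bilinear games \cite{BGP}.

\section{Preliminaries}

Norms are Euclidean for vectors and spectral for matrices. We write $z=(x,y)$.

\begin{definition}
$\F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Fix $0<\mu_x\le L_x$, $0<\mu_y\le L_y$ and $L_{xy}\ge0$. The class $\K$ consists of the problems \eqref{eq:spp} with $p\in\F_{\mu_x,L_x}$, $q\in\F_{\mu_y,L_y}$ and $\|A\|\le L_{xy}$. Its subclass with a given matrix $A$ is $\K(A)$. We put
\[
\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad
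\kappa=\max(\kappa_x,\kappa_y),\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}.
\]
\end{definition}

As in \cite{KGK}, we move the saddle point to the origin and absorb the resulting affine terms into $p$ and $q$. Thus $p$, $q$ and their gradients vanish at $0$.

\begin{definition}
Along a trajectory of \eqref{eq:alt}, let $g^x_i=\nabla p(x_i)$, $h^x_i=A^\top y_i$, $g^y_i=\nabla q(y_i)$ and $h^y_i=Ax_{i+1}$. The \emph{state with memory $N\ge0$} at time $k\ge N$ is
\[
\xi_k=\bigl(x_i,g^x_i,h^x_i,p(x_i),\ y_i,g^y_i,h^y_i,q(y_i)\bigr)_{i=k-N}^{k}.
\]
\end{definition}

\begin{definition}
A real function $V$ of the state is a \emph{Lyapunov function certifying the rate $\rho\in[0,1)$} on a class if every trajectory in that class satisfies
\begin{equation}\label{eq:lyap}
V(\xi_k)\ge\|z_k\|^2,\qquad V(\xi_{k+1})\le\rho^2V(\xi_k)\qquad(k\ge N).
\end{equation}
\end{definition}

Such a function gives $\|z_k\|=O(\rho^k)$, so $(1-\rho)^{-1}$ is the factor in front of $\log(1/\varepsilon)$ in the complexity bound.

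\begin{definition}
The \emph{quadratic family} $\Q_N$ of \cite{KGK} is the linear span of the function values in the state, the inner products of its $x$-vectors, and the inner products of its $y$-vectors. Let $T_N$ be the infimum of $(1-\rho)^{-1}$ over all $\alpha,\beta>0$ and all $\rho$ that some $V\in\Q_N$ certifies on $\K$ in all dimensions.
\end{definition}

Clearly $T_{N+1}\le T_N$. A feasible point of the program (Lyap-SDP) of \cite{KGK} gives \eqref{eq:lyap} after scaling, because its positivity constraints are strict. Our lower bounds therefore apply to that program. Our upper bounds are statements about the family $\Q_N$ and do not use the program's parametrization.

Substituting $x=\sqrt\alpha\,\tilde x$ and $y=\sqrt\beta\,\tilde y$ makes both step sizes equal to one. It preserves $\Q_N$, and it preserves \eqref{eq:lyap} up to scaling $V$. \emph{All proofs use these variables}, with the tildes dropped. The class constants become
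\[
m_x=\alpha\mu_x,\quad \ell_x=\alpha L_x,\quad m_y=\beta\mu_y,\quad \ell_y=\beta L_y,\quad
\|A\|\le s:=\sqrt{\alpha\beta}\,L_{xy}.
\]
Throughout, $n=N+1$, $m=\min(m_x,m_y)$, $M=\max(m_x,m_y)$ and $\ell=\max(\ell_x,\ell_y)$. Then
\begin{equation}\label{eq:par}
s^2=mM\kappa_{xy}^2,\qquad \ell\ge m\kappa .
\end{equation}

\section{Lower bounds}

\subsection{Rotating states and interpolation}

For a pair of orthogonal matrices $O=(O_x,O_y)$, let $O\xi$ be the state obtained by applying $O_x$ to the $x$-vectors and $O_y$ to the $y$-vectors. The function values are unchanged.

\begin{lemma}\label{lem:rot}
Suppose a trajectory of some $(p,q,A)\in\K$ has $z_N\ne0$ and $\xi_{N+1}=O\xi_N$. Then there is no Lyapunov function with memory $N$ on $\K$. If also $O_yA=AO_x$, there is none on $\K(A)$.
\end{lemma}

\begin{proof}
The problem $(p\circ O_x^{-k},\,q\circ O_y^{-k},\,O_y^kAO_x^{-k})$ lies in the class in question. Started at $O^kz_0$, it has the consecutive states $O^k\xi_N$ and $O^{k+1}\xi_N$. Hence \eqref{eq:lyap} would give $\|z_N\|^2\le V(O^k\xi_N)\le\rho^{2k}V(\xi_N)$ for all $k$, which is impossible.
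\end{proof}

\begin{lemma}\label{lem:steps}
If all trajectories in $\K$ are $O(\rho^k)$ with $\rho<1$, then $1-\rho\le m$, $\ell<2$ and $s<2$.
\end{lemma}

\begin{proof}
The first two claims follow from $A=0$ and quadratic $p,q$ with the extreme curvatures. For the third, take $p=\frac{m_x}2\|x\|^2$ and $q=\frac{m_y}2\|y\|^2$, and couple one pair of coordinates with coefficient $s$. The iteration matrix on that pair has trace $2-m_x-m_y-s^2$, which must exceed $-2$.
\end{proof}

To build rotating states we use the two interpolation theorems on which \cite{KGK} rests.

\begin{theorem}[\cite{THG}]\label{th:F}
Let $0\le\mu<L$. Finitely many triples $(u_i,g_i,f_i)$ are the points, gradients and values of a function in $\F_{\mu,L}$ if and only if, for all $i,j$,
\begin{equation}\label{eq:F}
f_j-f_i-\ip{g_i}{u_j-u_i}\ge
\frac{\frac1L\|g_i-g_j\|^2+\mu\|u_i-u_j\|^2-\frac{2\mu}L\ip{g_i-g_j}{u_i-u_j}}{2(1-\mu/L)}.
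\end{equation}
\end{theorem}

\begin{theorem}[\cite{BHG}]\label{th:A}
There is a matrix $A$ with $\|A\|\le s$, $AX=H_y$ and $A^\top Y=H_x$ if and only if
\[
H_x^\top X=Y^\top H_y,\qquad H_y^\top H_y\preceq s^2X^\top X,\qquad H_x^\top H_x\preceq s^2Y^\top Y.
\]
\end{theorem}

In our examples each gradient has a positive inner product with the current iterate and a negative one with the next. It is almost orthogonal to all the other iterates.

\begin{lemma}\label{lem:test}
Let $0<\lambda\le1$, $0<M\le\lambda\bar\ell/2304$ and $\gamma=\lambda\bar\ell/64$. Put $u_*=g_*=0$ and suppose
\begin{align*}
&|\ip{g_i}{u_j}-\gamma(\delta_{j,i}-\delta_{j,i+1})|\le M&&(0\le i,j\le n),\\
&\|u_i-u_j\|^2\le6,\qquad\|g_i-g_j\|^2\le16\gamma^2/\lambda+8M^2&&(i,j\in\{0,\dots,n,*\}).
\end{align*}
Then the triples $(u_i,g_i,\gamma/2)$, $0\le i\le n$, together with $(0,0,0)$, are $\F_{M,\bar\ell}$-interpolable.
\end{lemma}

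\begin{proof}
We have $\gamma\ge36M$ and $M/\bar\ell\le1/4$. Let $i\ne j$. The left side of \eqref{eq:F} is at least $\gamma-2M$ if neither index is $*$, and at least $\gamma/2-M$ in every case. By Young's inequality, the right side is at most
\[
\frac{\bar\ell^{-1}\|g_i-g_j\|^2+M\|u_i-u_j\|^2}{2\bigl(1-(M/\bar\ell)^{1/2}\bigr)}
\le\frac\gamma4+2M+6M\le\frac\gamma2-M.\qedhere
\]
\end{proof}

Next we need slowly moving iterates that are quantitatively independent. Fix $d\ge2$ and $0<\theta\le1$, and let $t_a=\theta(2a-d)/d$ for $0\le a\le d$. Let $\mathcal H_d$ be the space of complex functions on $\{t_0,\dots,t_d\}$ with $u(-t)=\overline{u(t)}$. It is a real Euclidean space of dimension $d+1$ for
\[
\ip uv=\frac1{d+1}\sum_{a}u(t_a)\overline{v(t_a)}.
\]
Put $\zeta(t)=e^{\mathrm it}$ and $v_k=\zeta^k$. Multiplication by $\zeta$ is orthogonal, so $\ip{v_i}{v_j}=R_{j-i}$, where $R_a=R_{-a}$ and $|R_a|\le R_0=1$. The following estimate is of a classical kind, cf.\ \cite{Sl}.

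\begin{lemma}\label{lem:slow}
For $j\in\{d-1,d\}$ and $\mathbf a=(a_0,\dots,a_j)\in\R^{j+1}$,
\[
\Bigl\|\sum_ka_k(v_{k+1}-v_k)\Bigr\|\le\theta\Bigl\|\sum_ka_kv_k\Bigr\|,\qquad
\Bigl\|\sum_ka_kv_k\Bigr\|\ge(\theta/15)^j\|\mathbf a\|.
\]
\end{lemma}

\begin{proof}
The first bound follows from $|\zeta-1|\le\theta$. For the second, let $P(w)=\sum a_kw^k$ and normalize $\|\sum a_kv_k\|\le1$. Then $|P(e^{\mathrm it_a})|\le\sqrt{d+1}$. Also $|e^{\mathrm it_a}-e^{\mathrm it_b}|\ge4\theta|a-b|/(\pi d)$. Parseval's identity and Lagrange interpolation at the first $j+1$ nodes give
\[
\|\mathbf a\|\le\max_{|w|=1}|P(w)|
\le\sqrt{d+1}\Bigl(\frac{\pi d}{2\theta}\Bigr)^j\sum_{a=0}^j\frac1{a!\,(j-a)!}
=\sqrt{d+1}\Bigl(\frac\pi\theta\Bigr)^j\frac{d^j}{j!}.
\]
Finally, $d^j/j!\le(j+1)^j/j!\le e^j$, $d+1\le3^j$ and $\pi e\sqrt3<15$.
\end{proof}

\subsection{Lyapunov functions for the whole class}

\begin{lemma}\label{lem:example}
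Let $\min(d_x,d_y)\ge2N+5$, $\ell\le2$, $s\le2$ and $(s/210)^{2N+4}\ge M/\ell$. Then some trajectory in $\K$ has $z_N\neq0$ and $\xi_{N+1}=O\xi_N$ for an orthogonal pair $O$.
\end{lemma}

\begin{proof}
Take $\theta=s/2$, $d=n+1$, $\lambda=(\theta/15)^{2d}$ and $\gamma=\lambda\ell/64$. The hypothesis gives $\lambda\ell\ge7^4M\ge2304M$. In particular $M\le\lambda\le\theta/15$, and also $\gamma\le\lambda/32$.

Choose a block with smoothness constant $\ell$ and call it \emph{active}. Call the other block \emph{passive}, and let $m'\le M$ be its strong convexity constant.

\emph{Vectors.} By Lemma~\ref{lem:slow}, the Gram matrix $\Gamma$ of $v_0,\dots,v_{n+1}$ satisfies $\Gamma\succeq\lambda I$. Let $E_{ij}=\delta_{j,i}-\delta_{j,i+1}$ for $0\le i\le n$ and $0\le j\le n+1$. Since $\|E\|\le2$, taking a Schur complement shows that
\[
\begin{pmatrix}\Gamma&\gamma E^\top\\ \gamma E&4\gamma^2\lambda^{-1}I\end{pmatrix}\succeq0.
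\]
So in a larger space there are $e_0,\dots,e_n$ with $\ip{e_i}{v_j}=\gamma E_{ij}$ and $\ip{e_i}{e_j}=4\gamma^2\lambda^{-1}\delta_{ij}$. Add orthonormal vectors $\omega_0,\dots,\omega_{n+1}$ orthogonal to all of these, and set
\[
u_j=v_j+\sqrt\gamma\,\omega_j\quad(0\le j\le n+1),\qquad g_i=e_i-m'v_{i+1}\quad(0\le i\le n).
\]
The active block gets the iterates $u_j$ and gradients $g_i$. The passive block gets the iterates $v_j$. Each collection spans at most $2n+3=2N+5$ dimensions, so it embeds isometrically in its block.

\emph{Functions.} The passive function is $\frac{m'}2\|\cdot\|^2$. For the active one,
\[
\ip{g_i}{u_j}=\gamma E_{ij}-m'R_{j-i-1},\quad
\|u_i-u_j\|^2\le4+2\gamma,\quad
\|g_i-g_j\|^2\le16\gamma^2/\lambda+8M^2.
\]
The last two bounds also hold with an index $*$. Lemma~\ref{lem:test} provides the active function, in $\F_{M,\ell}$.

\emph{Coupling.} For $0\le i\le n$ put $\dot u_i=u_{i+1}-u_i+g_i$ and $\dot v_i=v_{i+1}-v_i+m'v_i$. Write $\dot x_i,\dot y_i$ for these vectors according to their blocks. The iterates follow Alt-GDA exactly when
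\[
A^\top y_i=-\dot x_i,\qquad Ax_{i+1}=\dot y_i\qquad(0\le i\le n).
\]
We check the conditions of Theorem~\ref{th:A}. Let $\phi(a)=R_{a-1}-R_a+m'R_a$. For $0\le i\le n$ and $0\le j\le n+1$, with $a=j-i$,
\[
\ip{\dot v_i}{v_j}=\phi(a),\qquad
\ip{\dot u_i}{u_j}=(R_{a-1}-R_a-\gamma E_{ij})+(\gamma E_{ij}-m'R_{a-1})=-\phi(1-a).
\]
Whichever block is active, this gives $-\ip{\dot x_i}{x_{j+1}}=\ip{y_i}{\dot y_j}$ for $0\le i,j\le n$. That is the required equality.

For $\mathbf a\in\R^{n+1}$ write $v(\mathbf a)=\sum_{i=0}^na_iv_i$, and likewise for the other sequences. Lemma~\ref{lem:slow} with $j=d-1$ gives $\sqrt\lambda\|\mathbf a\|\le\frac\theta{15}\|v(\mathbf a)\|$. Since $2\sqrt\gamma+2\gamma/\sqrt\lambda\le\sqrt\lambda$,
\begin{align*}
\|\dot u(\mathbf a)\|&\le(\theta+M)\|v(\mathbf a)\|+\bigl(2\sqrt\gamma+2\gamma/\sqrt\lambda\bigr)\|\mathbf a\|\le s\|v(\mathbf a)\|,\\
\|\dot v(\mathbf a)\|&\le(\theta+M)\|v(\mathbf a)\|\le s\|u(\mathbf a)\|.
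\end{align*}
Shifting all indices by one changes neither $\|u(\mathbf a)\|$ nor $\|v(\mathbf a)\|$. Hence both semidefinite conditions hold, and $A$ exists.

\emph{Rotation.} All inner products among the $v_j$, $\omega_j$ and $e_i$ depend only on differences of indices. So, in each block, the vectors of $\xi_N$ and of $\xi_{N+1}$ have the same Gram matrix and differ by an orthogonal map. The function values are constantly $\gamma/2$ and $m'/2$, and $z_N\ne0$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\min(d_x,d_y)\ge2N+5$ and $\alpha,\beta>0$. If a Lyapunov function with memory $N$, quadratic or not, certifies the rate $\rho$ for Alt-GDA on $\K$, then
\[
\frac1{1-\rho}\ge\max\Bigl\{\frac\kappa2,\ \frac{\kappa_{xy}\,\kappa^{1/(2N+4)}}{210}\Bigr\}.
\]
In particular, $T_N$ obeys the same bound.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:steps} and \eqref{eq:par} give $(1-\rho)^{-1}\ge1/m\ge\kappa/2$ and $\ell,s<2$. Put $d=N+2$. By Lemmas~\ref{lem:rot} and~\ref{lem:example}, $(s/210)^{2d}<M/\ell\le M/(m\kappa)$. Using $s^2=mM\kappa_{xy}^2$ and $M\ge m$, we obtain
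\begin{equation}\label{eq:last}
\Bigl(\frac{m\kappa_{xy}}{210}\Bigr)^{2d}\le\frac mM\Bigl(\frac s{210}\Bigr)^{2d}<\frac1\kappa .
\end{equation}
This is the second bound on $1/m$.
\end{proof}

\subsection{Lyapunov functions that depend on the coupling matrix}

One may try to enlarge $\Q_N$ by terms such as $\|A^\top Ax_k\|^2$, which the state does not determine. No such enlargement removes the obstruction.

\begin{theorem}\label{th:knownA}
Let $\min(d_x,d_y)\ge2N+4$ and fix $\alpha,\beta>0$. Suppose that for every $A$ with $\|A\|\le L_{xy}$, some Lyapunov function $V_A$ with memory $N$ certifies the rate $\rho$ for Alt-GDA on $\K(A)$. Then
\[
\frac1{1-\rho}\ge\frac{\kappa_{xy}\min(\kappa_x,\kappa_y)^{1/(4N+6)}}{210}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:steps} still applies. Put $d=2n+1$ and $\bar\ell=\min(\ell_x,\ell_y)\ge m\min(\kappa_x,\kappa_y)$. By the computation \eqref{eq:last}, it suffices to show $(s/210)^{2d}<M/\bar\ell$. Suppose this fails. Set $\theta=s/2$, $\lambda=(\theta/15)^{2d}$ and $\gamma=\lambda\bar\ell/64$. Then $\lambda\bar\ell\ge2304M$ and $\gamma\le\lambda/32$.

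By Lemma~\ref{lem:slow}, the vectors $v_{-n},\dots,v_{n+1}$ form a basis of $\mathcal H_d$ with Gram matrix at least $\lambda I$. Hence there is a unique $\eta\in\mathcal H_d$ with
\[
\ip\eta{v_j}=\gamma(\delta_{j,0}-\delta_{j,1})\qquad(-n\le j\le n+1),
\]
and $\|\eta\|^2\le2\gamma^2/\lambda$. The isometry $u\mapsto\zeta\bar u$ exchanges $v_j$ and $v_{1-j}$. By uniqueness, $\zeta\bar\eta=-\eta$.

Let $A$ be multiplication by $1-\bar\zeta+\bar\zeta\eta$. Then $A^\top$ is multiplication by $1-\zeta-\eta$, and
\[
\|A\|\le\theta+\sqrt{d+1}\,\|\eta\|\le\theta+\sqrt{d+1}\,(\theta/15)^d\le s.
\]
The vectors $x_k=y_k=v_k$ and $g^x_k=g^y_k=\eta v_k$ satisfy
\[
x_{k+1}=x_k-g^x_k-A^\top y_k,\qquad y_{k+1}=y_k-g^y_k+Ax_{k+1}.
\]
Embed $\mathcal H_d$ in both blocks and extend $A$ by zero. For $0\le i,j\le n$ we have $\ip{\eta v_i}{v_j}=\gamma(\delta_{j,i}-\delta_{j,i+1})$ and $\|\eta v_i\|^2\le2\gamma^2/\lambda$. So Lemma~\ref{lem:test} gives $p,q\in\F_{M,\bar\ell}$ with these gradients and constant values for $0\le k\le n$.

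Let $O_x$ and $O_y$ be multiplication by $\zeta$, extended by the identity. Then $\xi_{N+1}=O\xi_N$ and $O_yA=AO_x$. By Lemma~\ref{lem:rot}, $V_A$ cannot exist.
\end{proof}

\section{Construction of quadratic Lyapunov functions}

\subsection{Telescoping identities}

From now on we choose the step sizes so that $m_x=m_y=m$. Thus $\ell=m\kappa$ and $s=m\kappa_{xy}$, and we shall always have $\ell,s\le1/4$. Put
\[
\Phi(z)=p(x)+q(y),\qquad G_k=\nabla\Phi(z_k),\qquad a_k=\ip{G_k}{z_k},\qquad
B=\begin{pmatrix}I&0\\-A&I\end{pmatrix}.
\]
Since $\Phi\in\F_{m,\ell}$ has its minimum at $0$,
\begin{equation}\label{eq:basic}
a_k\ge m\|z_k\|^2,\qquad a_k\ge\|G_k\|^2/\ell,\qquad
D_{ij}:=\Phi(z_j)-\Phi(z_i)-\ip{G_i}{z_j-z_i}\ge0.
\end{equation}
With $U=B^{-1}B^\top$, Alt-GDA has the two equivalent forms
\begin{equation}\label{eq:dyn}
G_k=B^\top z_k-Bz_{k+1},\qquad z_{k+1}=Uz_k-B^{-1}G_k.
\end{equation}
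Here $\|B^{\pm1}\|\le2$ and $\|U-I\|\le\|B^{-1}\|\,\|B^\top-B\|\le2s$. The first form gives
\begin{equation}\label{eq:cons}
\ip{G_0}{z_j}+\ip{G_j}{z_1}=\ip{z_0}{Bz_j}-\ip{z_1}{Bz_{j+1}}.
\end{equation}

The iterate $z_{N+1}$ is a linear function of $\xi_N$, and $\ip{z_i}{Bz_j}=\ip{z_i}{z_j}-\ip{h^x_i}{x_j}$. Therefore the expressions
\begin{equation}\label{eq:atoms}
\Phi(z_i),\quad\ip{G_i}{z_j},\quad\ip{z_i}{z_j},\quad\ip{z_i}{Bz_j}\qquad(0\le i\le N,\ 0\le j\le N+1)
\end{equation}
are members of $\Q_N$ evaluated at $\xi_N$. Each is at most $2\max(\|z_i\|^2,\|z_j\|^2)$ in absolute value. We write $\partial V=V(\xi_N)-V(\xi_{N+1})$. The next lemma shows that positivity of $V$ need not be checked.

\begin{lemma}\label{lem:pos}
Let $V\in\Q_N$, $\varepsilon,C>0$, and $S=\sum_{i=0}^n\pi_i\|z_i\|^2$ with all $\pi_i>0$. Suppose $V(\xi_N)\le CS$ and $\partial V\ge\varepsilon S$ on every trajectory in $\K$. Then a positive multiple of $V$ certifies a rate $\rho$ with $(1-\rho)^{-1}\le2C/\varepsilon$.
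\end{lemma}

\begin{proof}
Fix a problem. For $t\in[0,1]$ consider the problem in $\K$ with $\Phi_t=t\Phi+(1-t)\frac m2\|\cdot\|^2$ and $A_t=tA$. Let $\varphi(t)=\inf_{z_0\ne0}V(\xi_N)/\|z_0\|^2$ for that problem.

By induction over the iterations, the vectors in $\xi_N$ are $O(\|z_0\|)$ and are $O(\|z_0\|)$-Lipschitz in $t$. The same holds for the function values, with $\|z_0\|^2$ in place of $\|z_0\|$. Hence $\varphi$ is finite and continuous.

At $t=0$ all trajectories tend to $0$ and $V$ does not increase along them, so $\varphi(0)\ge0$. Whenever $\varphi(t)\ge0$, restarting from $z_1$ gives $V(\xi_{N+1})\ge0$. Then $V(\xi_N)\ge\varepsilon S$, and so $\varphi(t)\ge\varepsilon\pi_0$. Thus $\varphi$ omits the interval $[0,\varepsilon\pi_0)$, and continuity gives $\varphi(1)>0$.

For the original problem we conclude that $V(\xi_N)\ge\varepsilon\pi_N\|z_N\|^2$ and $V(\xi_{N+1})\le(1-\varepsilon/C)V(\xi_N)$. Take $\rho^2=1-\varepsilon/C$ and use time invariance.
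\end{proof}

\subsection{Fixed memory}

Let $\Delta z_k=z_{k+1}-z_k$. The case $N=0$ shows the mechanism. For $V(\xi_0)=\|z_1\|^2-\ip{y_1}{h^y_0}+\Phi(z_0)$, equation \eqref{eq:dyn} gives
\[
\partial V=2a_1+D_{10}+\ip{G_1}{\Delta^2z_0}.
\]
The only term of unknown sign contains a second difference. With memory $N$ we will push it to a difference of order $N+2$. The difficulty is to do this with nonnegative weights of total mass below one.

\begin{lemma}\label{lem:weights}
For every $n\ge1$ there are $w_j\ge0$ with $\sum w_j<1$ and real $\sigma_j,\nu_i$ such that, as Laurent polynomials,
\begin{equation}\label{eq:mult}
1=\sum_{j=-n}^nw_j\zeta^j+\sum_{j=1}^n\sigma_j(\zeta^j+\zeta^{1-j})+(\zeta-1)^{n+1}\sum_{i=1}^n\nu_i\zeta^{-i}.
\end{equation}
\end{lemma}

\begin{proof}
First we find weights such that
\begin{equation}\label{eq:odd}
P(1)=\sum_{j=-n}^nw_jP(1-2j)\qquad\text{for all odd polynomials $P$ of degree at most $n$.}
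\end{equation}
For $n\le2$, take $w_{-1}=1/3$ and the others zero. For $n\ge3$, let $r=\lfloor(n-1)/2\rfloor$. Take the nodes $\tau_i=4i-1$ for $1\le i\le r$, and $\tau_{r+1}=4r+1\le2n-1$. Since $P(t)/t$ has degree at most $r$ in $t^2$, Lagrange interpolation gives
\[
P(1)=\sum_{i=1}^{r+1}\Lambda_iP(\tau_i),\qquad
\Lambda_i=\frac1{\tau_i}\prod_{j\ne i}\frac{\tau_j^2-1}{\tau_j^2-\tau_i^2}.
\]
Placing the weight $|\Lambda_i|$ at $1-2j=\operatorname{sign}(\Lambda_i)\tau_i$ gives \eqref{eq:odd}. We must show that $\sum|\Lambda_i|<1$.

For $i,j\le r$ we have $\tau_j^2-1=8j(2j-1)$ and $\tau_j^2-\tau_i^2=8(j-i)(2j+2i-1)$. Cancelling factors gives $|\Lambda_i|=b_i\varrho_i$ for $i\le r$, where $(-1)!!=1$ and
\[
b_i=\frac{(2i-3)!!}{2^i\,i!},\qquad
\varrho_i=\frac{r(2r+1)}{(2r-2i+1)(r+i)}\prod_{a=1}^i\frac{2r-2a+2}{2r+2a-1}.
\]
The first factor of $\varrho_i$ comes from the last node. Now $\varrho_1=2r^2/(2r^2+r-1)\le1$, and for $k=r-i\ge1$,
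\[
\frac{\varrho_{i+1}}{\varrho_i}=\frac{2k(2k+1)}{(2k-1)(2k+4i+1)}\cdot\frac{r+i}{r+i+1}<1.
\]
So all $\varrho_i\le1$. Also $b_i=4^{1-i}\binom{2i-2}{i-1}-4^{-i}\binom{2i}i$ and $|\Lambda_{r+1}|=(4r+1)^{-1}\binom{2r}r^{-1}$. Therefore
\[
\sum_i|\Lambda_i|\le1-4^{-r}\binom{2r}r+\frac1{4r+1}\le1-\frac1{2r+1}+\frac1{4r+1}<1.
\]

Next, an even polynomial of degree at most $n$ is determined by its values at $1,3,\dots,2n-1$. So we can choose $\sigma_j$ such that
\[
P(1)=\sum_{j=-n}^nw_jP(1-2j)+\sum_{j=1}^n\sigma_j\bigl(P(1-2j)+P(2j-1)\bigr)
\]
for all such polynomials. By \eqref{eq:odd}, this holds for every $P$ of degree at most $n$. Hence the coefficients of $1-\sum w_j\zeta^j-\sum\sigma_j(\zeta^j+\zeta^{1-j})$ have vanishing moments of orders $0,\dots,n$. This Laurent polynomial is therefore divisible by $(\zeta-1)^{n+1}$. Its exponents lie in $[-n,n]$, which gives \eqref{eq:mult}.
\end{proof}

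\begin{theorem}\label{th:upper}
For every $N\ge0$ there is $C_N$, depending only on $N$, such that
\[
T_N\le C_N\bigl(\kappa+\kappa_{xy}\,\kappa^{1/(2N+4)}\bigr).
\]
\end{theorem}

\begin{proof}
Write $X\simeq Y$ if $X-Y=\partial V$ for a combination $V$ of the expressions \eqref{eq:atoms} with coefficients depending only on $N$.

For a fixed $j$, consider the products $\ip{G_i}{z_{i+j}}$ with $0\le i\le n$ and $0\le i+j\le n+1$. Consecutive ones differ by $\partial\ip{G_i}{z_{i+j}}$, so they are all equivalent. Let $c_j$ denote any of them. By \eqref{eq:cons},
\[
c_j+c_{1-j}\simeq0\qquad(1\le j\le n).
\]
For $|j|\le n$, choose $i$ with $0\le i,i+j\le n$ and put $D^{(j)}=D_{i,i+j}\ge0$. The function values telescope, so $D^{(j)}\simeq c_0-c_j$.

Replacing $\zeta^j$ by $c_j$ in \eqref{eq:mult} gives
\[
c_0\simeq\sum_jw_jc_j+\mathcal R,\qquad \mathcal R=\sum_{i=1}^n\nu_i\ip{G_i}{\Delta^{n+1}z_0}.
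\]
Let $\delta=1-\sum w_j>0$. We have found $V\in\Q_N$, with coefficients depending only on $N$, such that
\begin{equation}\label{eq:dV}
\partial V=\frac\delta{n+1}\sum_{i=0}^na_i+\sum_jw_jD^{(j)}-\mathcal R.
\end{equation}

It remains to bound $\mathcal R$. Iterating \eqref{eq:dyn} gives
\[
\Delta^{n+1}z_0=(U-I)^{n+1}z_0-\sum_{i=0}^n(U-I)^{n-i}B^{-1}\Delta^iG_0.
\]
Since $\|G_i\|\le\sqrt{\ell a_i}$ and $\|z_0\|\le\sqrt{a_0/m}$, there is $C'_N$ with
\[
|\mathcal R|\le C'_N\bigl(s^{n+1}\sqrt\kappa+\ell\bigr)\sum_{i=0}^na_i.
\]
Take $m=\varepsilon_N/(\kappa+\kappa_{xy}\kappa^{1/(2n+2)})$ with $\varepsilon_N\le1/4$. Then $\ell$, $s$ and $s^{n+1}\sqrt\kappa$ are at most $\varepsilon_N$. For small enough $\varepsilon_N$, \eqref{eq:dV} and \eqref{eq:basic} yield
\[
\partial V\ge\frac{\delta m}{2(n+1)}\,S,\qquad S=\sum_{i=0}^n\|z_i\|^2.
\]
Moreover $V(\xi_N)\le C''_NS$ by the bound following \eqref{eq:atoms}. Lemma~\ref{lem:pos} completes the proof.
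\end{proof}

\subsection{Growing memory}

The constant in Theorem~\ref{th:upper} depends on $N$. A different multiplier makes it uniform, at the price of a constant factor in the exponent. The proof is in the Appendix.

\begin{theorem}\label{th:uniform}
There is an absolute constant $C$ such that $T_N\le C\bigl(\kappa+\kappa_{xy}\,\kappa^{C/(N+1)}\bigr)$ for all $N\ge0$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa_{xy}=\kappa$. For fixed $N$, $T_N=\Theta_N(\kappa^{1+1/(2N+4)})$. If $N\ge\ln\kappa$, then $T_N=\Theta(\kappa)$ with absolute constants. Conversely, $T_N\le C'\kappa$ forces $2N+4\ge\ln\kappa/\ln(210C')$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:lower} with Theorems~\ref{th:upper} and~\ref{th:uniform}.
\end{proof}

By Lemma~\ref{lem:steps}, no constant step sizes give a worst-case rate better than $1-2/\kappa$. So the order $\kappa$ in the corollary is that of the method itself.

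\section{Conclusion}

For constant-step Alt-GDA with bilinear coupling, we found the order of the best dimension-free bound that a Lyapunov function with fixed memory can prove. Quadratic functions reach this order, so no more general function of the same state improves the exponent. When the condition numbers are equal, every additional stored iteration improves the exponent, and no fixed number reaches the true one. Exponents fitted to small Lyapunov programs can thus reflect the memory of the program, even when the interpolation conditions are exact.

We did not optimize the constants. For Lyapunov functions that depend on $A$ and equal condition numbers, our results place the excess exponent between $1/(4N+6)$ and $1/(2N+4)$. We have not determined its exact value.

\begin{thebibliography}{99}
\bibitem{BGP} J.~P. Bailey, G.~Gidel, G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. \emph{COLT}, 2020.
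\bibitem{BHG} N.~Bousselmi, J.~M. Hendrickx, F.~Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. \emph{SIAM J. Optim.} 34(3):3033--3063, 2024.
\bibitem{DT} Y.~Drori, M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145:451--482, 2014.
\bibitem{GDT} B.~Goujaud, A.~Dieuleveut, A.~Taylor. Counter-examples in first-order optimization: a constructive approach. \emph{IEEE Control Syst. Lett.} 7, 2023.
\bibitem{KS} A.~Kharitenko, C.~W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. Preprint, 2022.
\bibitem{KGK} V.~Krivchenko, A.~Gasnikov, D.~Kovalev. Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem. arXiv:2608.11412, 2026. Earlier version: \emph{Russ. J. Nonlinear Dyn.} 20(5):875--893, 2024.
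\bibitem{KGK2} V.~Krivchenko, A.~Gasnikov, D.~Kovalev. Strengthening the finite characterizations of smooth min-max games. arXiv:2603.17053, 2026.
\bibitem{LCY} J.~Lee, H.~Cho, C.~Yun. Fundamental benefit of alternating updates in minimax optimization. \emph{ICML}, 2024.
\bibitem{LRP} L.~Lessard, B.~Recht, A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26(1):57--95, 2016.
\bibitem{MR} A.~Megretski, A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control} 42(6):819--830, 1997.
\bibitem{Sl} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. \emph{Bell Syst. Tech. J.} 57(5):1371--1430, 1978.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161:307--345, 2017.
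\bibitem{TVL} A.~Taylor, B.~Van Scoy, L.~Lessard. Lyapunov functions for first-order methods: tight automated convergence guarantees. \emph{ICML}, 2018.
\bibitem{VL} B.~Van Scoy, L.~Lessard. Absolute stability via lifting and interpolation. \emph{IEEE CDC}, 2022.
\bibitem{ZF} G.~Zames, P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6(1):89--108, 1968.
\bibitem{ZWLG} G.~Zhang, Y.~Wang, L.~Lessard, R.~Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. \emph{AISTATS}, 2022.
\end{thebibliography}

\section{Appendix: Lyapunov functions with long memory}

Here $C$ and $c$ denote positive absolute constants that may change from line to line. We first construct the multiplier.

\begin{lemma}\label{lem:long}
There are absolute constants $\tau\in(0,1)$ and $r_0\ge1/\tau$, $r_0\in\mathbb N$, such that for every integer $r\ge r_0$ there is an identity with real coefficients
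\begin{equation}\label{eq:mult2}
1=\sum_{j=-r}^{r+1}w_j\zeta^j+\sum_{j=1}^{r+1}\sigma_j(\zeta^j+\zeta^{1-j})+F(\zeta),\qquad F(\zeta)=\sum_{j=-r}^{r+1}F_j\zeta^j.
\end{equation}
Here $w_j\ge0$ and $\sum w_j\le\frac12$. Each of $w_j,|\sigma_j|,|F_j|$ is at most $C(1+|j|)^{-6}$, and
\[
|F(e^{\mathrm it})|\le(eu/\tau)^{\tau r}\qquad\text{whenever }u=\sin^2(t/2)\le\tau.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Consider
\[
H^\infty(t)=(1-e^{\mathrm it})\,\chi\bigl(\sin^2(t/2)/\tau\bigr).
\]
As $\tau\to0$, its size and the length of its support in $[-\pi,\pi]$ are $O(\sqrt\tau)$, while its derivative stays bounded. By Cauchy--Schwarz and Parseval, the $\ell_1$ norm of its Fourier coefficients is at most $\|H^\infty\|_\infty+C\|(H^\infty)'\|_{L^2}$, which tends to $0$. Fix $\tau$ so that this norm is at most $1/2$.

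Let $K_r$ be the Bernstein polynomial of $u\mapsto\chi(u/\tau)$, and define
\[
K_r(u)=\sum_{i=0}^r\chi\Bigl(\frac i{\tau r}\Bigr)\binom riu^i(1-u)^{r-i},\qquad
H(\zeta)=(1-\zeta)K_r\Bigl(\frac{2-\zeta-\zeta^{-1}}4\Bigr)=\sum_{j=-r}^{r+1}H_j\zeta^j.
\]
The symmetry $\zeta\leftrightarrow\zeta^{-1}$ gives $H_{1-j}=-H_j$. On $[0,1]$, each derivative of a Bernstein polynomial is bounded by the supremum of the same derivative of the function it approximates. Hence $|H_j|\le C(1+|j|)^{-6}$ uniformly in $r$. Also $H(e^{\mathrm it})\to H^\infty(t)$ uniformly. By dominated convergence, $\sum|H_j|\le1$ for all $r\ge r_0$ if $r_0$ is large enough.

Set $w_j=\max(H_j,0)$, $\sigma_j=\frac12(\delta_{j,1}-|H_j|)$ and $F=\frac12(1-\zeta-H)$. The antisymmetry of $H_j$ gives \eqref{eq:mult2} and $\sum w_j=\frac12\sum|H_j|\le\frac12$. Finally, by the Chernoff bound,
\[
|F(e^{\mathrm it})|\le1-K_r(u)\le\Pr[\operatorname{Bin}(r,u)\ge\tau r]\le(eu/\tau)^{\tau r}.\qedhere
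\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:uniform}}

Let $r_0\le r\le r_0+\lceil\ln\kappa\rceil$. We show that
\begin{equation}\label{eq:goal}
T_{2r+1}\le C\bigl(\kappa+\kappa_{xy}\kappa^{1/(4\tau r)}\bigr).
\end{equation}
This suffices. For $N\ge2r_0+1$, take $r=\min\{\lfloor(N-1)/2\rfloor,\ r_0+\lceil\ln\kappa\rceil\}$ and use $T_N\le T_{2r+1}$. Then either $r\ge(N+1)/5$ or $\kappa^{1/(4\tau r)}\le C$. For $N\le2r_0$, use $T_N\le T_0$ and Theorem~\ref{th:upper}.

Take $m=c/(\kappa+\kappa_{xy}\kappa^{1/(4\tau r)})$ with $c$ small, and put $J=r+1$. Relabel time so that the current state has the indices $-J,\dots,J-1$. The next state then has the indices $-J+1,\dots,J$. Let
\[
\pi_i=(1+|i|)^{-2},\qquad S=\sum_{|i|\le J}\pi_i\|z_i\|^2.
\]
For a sequence $\psi_i$ of time shifts of one expression, put $[\psi]_j=\sum_{i=0}^{j-1}\psi_i$ if $j\ge0$, and $[\psi]_j=-\sum_{i=j}^{-1}\psi_i$ if $j<0$. Then $\partial[\psi]_j=\psi_0-\psi_j$.

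\emph{Main part.} Let $\psi^{j}_i=\ip{G_i}{z_{i+1-j}}$. By \eqref{eq:cons} and \eqref{eq:basic},
\begin{align*}
\ip{G_0}{z_j+z_{1-j}}&=\partial\bigl(\ip{z_0}{Bz_j}+[\psi^j]_j\bigr)&&(1\le j\le J),\\
\ip{G_0}{z_j}&=a_0-D_{0j}-\partial[\Phi(z)]_j&&(|j|\le J).
\end{align*}
Define
\[
V_1=\sum_j\sigma_j\bigl(\ip{z_0}{Bz_j}+[\psi^j]_j\bigr)-\sum_jw_j[\Phi(z)]_j,\qquad
\mathcal R=\sum_jF_j\ip{G_0}{z_j}.
\]
Replacing $\zeta^j$ by $\ip{G_0}{z_j}$ in \eqref{eq:mult2} gives
\[
\partial V_1=\Bigl(1-\sum_jw_j\Bigr)a_0+\sum_jw_jD_{0j}-\mathcal R\ge\frac{a_0}2-|\mathcal R|.
\]

\emph{Remainder.} Identity \eqref{eq:cons} with $j=0$ and zero gradients shows that $U$ preserves the quadratic form $\ip z{Bz}$. This form lies between $(1-s/2)\|z\|^2$ and $(1+s/2)\|z\|^2$. So $U$ is similar to an orthogonal matrix through a matrix of condition number at most $2$. In particular $\|U^j\|\le2$ for all $j\in\mathbb Z$.

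The eigenvalues $e^{\mathrm it}$ of $U$ satisfy $\sin^2(t/2)\le s^2$, because $\|U-I\|\le2s$. Since $s\le c\kappa^{-1/(4\tau r)}$ and $\tau r\ge1$, for small $c$ we get
\[
\|F(U)\|\le2(es^2/\tau)^{\tau r}\le\frac1{8\sqrt\kappa}.
\]
Solving \eqref{eq:dyn} forward and backward from $z_0$ gives $\|z_j-U^jz_0\|\le4\sum_{|i|\le|j|}\|G_i\|$. Let $\Omega_i=4\sum_{|j|\ge|i|}|F_j|\le C(1+|i|)^{-5}$. By \eqref{eq:basic},
\[
|\mathcal R|\le\|F(U)\|\,\|G_0\|\,\|z_0\|+\sum_{|i|\le J}\Omega_i\|G_0\|\,\|G_i\|
\le\frac{a_0}8+\frac\ell2\sum_{|i|\le J}\Omega_i(a_0+a_i).
\]

\emph{The Lyapunov function.} Define
\[
V=V_1-\frac\ell2\sum_{|i|\le J}\Omega_i[a]_i-\frac m{12}\sum_{|i|\le J}\pi_i\bigl[\|z\|^2\bigr]_i .
\]
All its terms are of the form \eqref{eq:atoms} after the relabelling, so $V\in\Q_{2r+1}$. For small $c$ we have $\ell\sum\Omega_i\le1/8$. Since $\sum\pi_i<3$,
\[
\partial V\ge\Bigl(\frac38-\ell\sum_i\Omega_i\Bigr)a_0-\frac m4\|z_0\|^2+\frac m{12}S\ge\frac m{12}S.
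\]

It remains to bound $V$. In $V_1$ and in the second sum, the summand with index $j$ has a coefficient of size at most $C(1+|j|)^{-5}$. It consists of at most $1+|j|$ expressions, each bounded by $2\max_{|i|\le|j|}\|z_i\|^2\le2(1+|j|)^2S$. So these parts total at most $CS$.

In the last sum, $\pi_i\bigl|[\|z\|^2]_i\bigr|\le S$, because $\pi_i\le\pi_k$ for $|k|\le|i|$. Its contribution is at most $m(2J+1)S\le CS$, as $m\le1/\kappa$ and $J\le C+\ln\kappa$. Hence $V\le CS$. Lemma~\ref{lem:pos} now gives $T_{2r+1}\le C/m$, which is \eqref{eq:goal}.\qed

\end{document}
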